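\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\wh}{\widehat}

\title{The causal content of while-alive estimands:\\ a square-root law and optimal inference at the fourth-root rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A while-alive contrast compares recurrent event rates that accrue over two different lifetimes. If treatment does not change survival, it equals the causal effect over the time a participant would be alive under both treatments. We determine how far this interpretation extends to survival curves that are merely close. Even under monotonicity, a small gap $g(t)$ between the curves can separate the two estimands by $\nu^{-1}\int\{2\kappa(t)g(t)\}^{1/2}dt$, and to first order by no more. Here $\nu$ is the restricted mean survival time and $\kappa$ measures how often an event immediately precedes death. Consequently, when the survival curves coincide, the causal effect is point identified but no honest confidence interval shrinks faster than $n^{-1/4}$. If a fraction $\gamma$ of participants may violate monotonicity, we show that the minimax rate for the sharp bounds is $\min\{n^{-1/4},(n\gamma)^{-1/2}\}$. We attain it with intervals valid in finite samples, for censored data from individually-randomized and cluster-randomized trials. Under monotonicity we also find the exact efficiency bound, whose limit law is the square root of the positive part of a normal variable.
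\end{abstract}

\section{Introduction}

Trials in heart failure and other chronic conditions often count hospitalizations, and the count stops at death. An arm whose participants die sooner has less time to accumulate events, so the mean count \citep{ghosh} can favor a harmful treatment. The while-alive strategy divides the mean count by the restricted mean survival time \citep{schmidli,wei,mao}. The hope is that the resulting contrast reflects an effect on morbidity rather than on mortality, at least when the two survival curves are close.

Estimation of this contrast is now well developed. \citet{fang} gave doubly robust, root-$n$ consistent estimators for individually-randomized trials (IRTs) and cluster-randomized trials (CRTs), with the aim of not rewarding a treatment for shortening life. Its interpretation is less settled. \citet{janvin}, \citet{baer} and \citet{huang} point out difficulties when mortality differs between arms. Principal stratification \citep{frangakis} compares the arms among participants who would survive under both, and \citet{ohnishi} apply it to recurrent events through a frailty model. \citet{zhao} retain the whole population by comparing each participant's longitudinal outcomes up to the earlier of the two potential death times; \citet{baklicharov} study a related pairwise comparison. The target of this article is the recurrent event version of the estimand of \citet{zhao}, expressed as a rate.

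Such effects are only partially identified by randomization. For a bounded outcome measured once, the trimming bounds of \citet{zhangrubin} and \citet{lee} under monotonicity have width at most proportional to the difference in survival probabilities. An undetectable survival effect, of order $n^{-1/2}$, then matters no more than sampling error does. It is natural to expect the same of recurrent events. To our knowledge, neither the size of the discrepancy between the while-alive contrast and its causal counterpart nor the attainable precision for the latter has been determined.

We answer both questions, and the expectation turns out to be wrong. A fraction of order $\delta$ of participants have an event within time $\delta$ of death. Advancing these deaths to just before the event removes order $\delta$ events, but moves the survival curve by only order $\delta^2$. Theorem~\ref{thm:sqrt} shows that this is the worst case and gives the exact constant. Theorem~\ref{thm:rate} gives the resulting minimax rate over a sensitivity model that runs from monotonicity, where the rate is $n^{-1/4}$, to no cross-world assumption. Theorem~\ref{thm:exact} gives the exact efficiency bound under monotonicity. The optimal confidence limit draws all of its first order variability from a weighted comparison of survival curves, of the type introduced by \citet{pepe}.

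Several of our tools are borrowed. Transport potentials yield valid bounds on partially identified effects however they are chosen \citep{ji}, and empirical transport costs converge quickly when the potentials lie in a small class \citep{hundrieser}. Optimal one-sided limits through a modulus of continuity go back to \citet{donoho} and \citet{armstrong}. Section~\ref{sec:irt} defines the estimands and states the results for IRTs. Section~\ref{sec:crt} covers CRTs, Section~\ref{sec:illustration} gives a numerical illustration, and Section~\ref{sec:discussion} concludes. All proofs are in the Appendix.

\section{Causal while-alive effects in individually-randomized trials}\label{sec:irt}

\subsection{Notation and estimands}

Fix a horizon $\tau$, an integer $B\ge1$, and weights $w_k\in(0,1]$ for finitely many event types. A \emph{history} consists of a death time truncated at the horizon, $D\in(0,\tau]$, and $J\le B$ event times $0<E_1<\dots<E_J<D$ with their types. The cap can be imposed by counting only the first $B$ events. Let $N(t)$ be the total weight of the events in $(0,t]$. A history is \emph{event-free} if $J=0$.

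A participant has potential histories $X^0$ and $X^1$, with components $D^a$ and $N^a$, joint law $Q$, and marginal laws $P=(P_0,P_1)$. We write $P_af$ for the mean of $f$ under $P_a$. Put $S_a(t)=P_a(D>t)$ for $0\le t<\tau$, $\mu_a=\E N^a(\tau)$ and $\nu_a=\E D^a$. With $T=D^0\wedge D^1$, the exposure-weighted while-alive contrast and its causal counterpart are
\[
\Delta(P)=\frac{\mu_1}{\nu_1}-\frac{\mu_0}{\nu_0},
\qquad
\theta(Q)=\frac{\E_Q\{N^1(T)-N^0(T)\}}{\E_Q T}.
\]
Every participant contributes to $\theta$. It is zero whenever treatment alters only the time of death, and it equals $\Delta$ whenever $D^0=D^1$.

Let $e_a(t)=Q(D^{1-a}\le t<D^a)$ be the proportion alive at $t$ under arm $a$ only, so that $e_0-e_1=S_0-S_1$. Let $R_a=\E_Q\{N^a(\tau)-N^a(T)\}$ be the event burden that falls in the extra life under arm $a$. Then
\begin{equation}\label{eq:decomp}
\theta(Q)=\frac{\mu_1-\mu_0+R_0-R_1}{\E_QT},
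\qquad
\E_QT=\nu_a-\int_0^\tau e_a(t)\,dt .
\end{equation}

\begin{assumption}[$\gamma$-monotonicity]\label{asm:mono}
For a given $\gamma\ge0$, $e_0(t)\wedge e_1(t)\le\gamma$ for all $t\in[0,\tau)$.
\end{assumption}

We call $Q$ \emph{monotone} if $D^1\le D^0$ almost surely or $D^1\ge D^0$ almost surely. The case $\gamma=0$ includes all monotone laws and all laws that preserve the ranks of death times. The case $\gamma\ge1$ is no restriction. Assumption~\ref{asm:mono} is equivalent to $Q(T>t)\ge S_0(t)\wedge S_1(t)-\gamma$ for all $t$. For either choice of $a$, it is also equivalent to
\begin{equation}\label{eq:g}
e_a\le g_a:=\gamma+(S_a-S_{1-a})_+ .
\end{equation}
Let $\cQ_\gamma(P)$ be the set of couplings of $P_0$ and $P_1$ that satisfy it. This set is convex and nonempty. Given $P$, the sharp bounds on $\theta$ are
\[
L_\gamma(P)=\inf_{Q\in\cQ_\gamma(P)}\theta(Q),\qquad
U_\gamma(P)=\sup_{Q\in\cQ_\gamma(P)}\theta(Q).
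\]
Exchanging the arms turns $U_\gamma$ into $-L_\gamma$, so it suffices to study $U_\gamma$. This is the bound needed to claim a benefit.

\begin{assumption}[Bounded intensities]\label{asm:reg}
For a constant $M\ge1$, each of $P_0$ and $P_1$ satisfies the following.
\begin{enumerate}[label=(\roman*),nosep]
\item $D$ has density at most $M$ on $(0,\tau)$, and the expected number of events in any interval is at most $M$ times its length.
\item With $E_{J+1}=D$, the mean measure of the points $(E_j,E_{j+1})$, $1\le j\le J$, has density at most $M$ on $(0,\tau)^2$.
\item Event-free deaths have subdensity at least $1/M$ on $(0,\tau)$, and event-free survival to $\tau$ has probability at least $1/M$.
\end{enumerate}
\end{assumption}

Write $\cP(M)$ for the class of such pairs. The assumption holds if the intensities of events and of death, given the past, are bounded, and the hazard of death before the first event is bounded away from zero. No Markov property or smoothness is required. Exact constants need one further condition.

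\begin{assumption}[Events close to death]\label{asm:kappa}
Under $P_a$, the subdensity $j_{ak}(u,t)$ of a last event of type $k$ at $u$ followed by death at $t<\tau$ extends continuously to $0\le u\le t\le\tau$, and
\[
\kappa_a(t):=\sum_k w_k^2\,j_{ak}(t,t)>0\qquad(0\le t\le\tau).
\]
The probability of dying before $\tau$ with two or more events in $[D-\delta,D)$ is $o(\delta)$ as $\delta\downarrow0$.
\end{assumption}

For one event type with unit weight, $\kappa_a(t)$ is the marginal event rate at $t$ multiplied by the hazard of death immediately after an event. A \emph{reference pair} is a pair $P\in\cP(M)$ that satisfies Assumption~\ref{asm:kappa} and has $S_0=S_1$. We then write $\nu=\nu_0=\nu_1$. The event processes of the two arms need not be alike. At a reference pair, $\gamma=0$ forces $D^0=D^1$, so that $L_0(P)=U_0(P)=\Delta(P)$.

Throughout, $K$ and $c$ are positive constants that may change from line to line. They depend only on $\tau$, $B$, $M$, the design and the confidence level, and on the reference pair when one has been fixed.

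\subsection{The square-root law}

\begin{theorem}[Square-root law]\label{thm:sqrt}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $P\in\cP(M)$, $\gamma\in[0,1]$ and $Q\in\cQ_\gamma(P)$, then
$|\theta(Q)-\Delta(P)|\le K(\gamma+\|S_0-S_1\|_\infty)^{1/2}$.
\item Let $P$ be a reference pair. Let $P^n$ be pairs with $dP^n_a/dP_a\to1$ uniformly, and suppose that
$\gamma_n+\|(S_0^n-S_1^n)'\|_\infty\le s_n$, where $0<s_n\to0$. Define $g_a^n$ from $\gamma_n$ and $P^n$ by \eqref{eq:g}. Then
\begin{align*}
U_{\gamma_n}(P^n)&=\Delta(P^n)+\frac1\nu\int_0^\tau\{2\kappa_0(t)g_0^n(t)\}^{1/2}dt+o(s_n^{1/2}),\\
L_{\gamma_n}(P^n)&=\Delta(P^n)-\frac1\nu\int_0^\tau\{2\kappa_1(t)g_1^n(t)\}^{1/2}dt+o(s_n^{1/2}).
\end{align*}
\end{enumerate}
\end{theorem}

The upper bounds rest on a pathwise inequality that prices lost time in units of events. For a continuous function $\rho>0$ on $[0,\tau]$, define a function of one history by
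\[
V_\rho=\ind(D<\tau)\sup_{0\le t\le D}\Big\{N(\tau)-N(t)-\int_t^D\rho(u)\,du\Big\}\in[0,B].
\]
If $D^0<\tau$, then $N^0(\tau)-N^0(T)\le V_\rho(X^0)+\int_T^{D^0}\rho$. If $D^0=\tau$, the same difference is at most $B\,\ind(T<\tau)$. Taking expectations gives, for every coupling,
\begin{equation}\label{eq:price}
R_0\le P_0V_\rho+\int_0^\tau\rho(t)e_0(t)\,dt+B\,e_0(\tau-).
\end{equation}
Appendix~\ref{app:sqrt} constructs couplings for which \eqref{eq:price} is asymptotically an equality.

\subsection{Minimax estimation}

\begin{assumption}[Design]\label{asm:design}
The $n$ participants are independent and identically distributed. The assignment $A$ has known probabilities $\pi_a\in(0,1)$ and is independent of the baseline covariates $Z$, the potential histories and the potential censoring times $C^a\le\tau$. Given $Z$, $C^a$ is independent of $X^a$, and $G_a(t\mid Z)=\Pr(C^a\ge t\mid Z)$ is known and bounded away from zero on $[0,\tau]$. We observe $A$, $Z$ and the history $X=X^A$ up to time $C=C^A$.
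\end{assumption}

The design is \emph{simple} if there are no covariates and each $G_a$ is continuous on $[0,\tau]$. This includes complete follow-up. Let $\wh P_a$ be the probability measure that puts mass proportional to
\[
W_{ai}=\frac{\ind(A_i=a,\ C_i\ge D_i)}{\pi_a\,G_a(D_i\mid Z_i)}
\]
on the history $X_i$. If all the weights vanish, $\wh P_a$ is any fixed probability measure.

We bound $U_\gamma$ by searching over dual solutions. A \emph{certificate} is a quadruple $\zeta=(\vartheta,\lambda,p,q)$, where $\vartheta$ is a real number, $\lambda$ is a finite measure on $[0,\tau)$ with mass $\|\lambda\|$, and $p,q$ are functions of bounded variation on $(0,\tau]$. Its size is
\[
\|\zeta\|=1+|\vartheta|+\|\lambda\|+\|p\|_\infty+\TV(p)+\|q\|_\infty+\TV(q).
\]
With $b(t)=\lambda[0,t)-\vartheta t$, define two functions of a history,
\begin{equation}\label{eq:uv}
\begin{aligned}
u_\zeta&=\max\Big[\,p(D)+b(D)-N(D),\ \sup_{0<t\le D}\{-N(t)-q(t)\}\Big],\\
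v_\zeta&=\max\Big[\,q(D)+b(D)+N(D),\ \sup_{0<t\le D}\{N(t)-p(t)\}\Big],
\end{aligned}
\end{equation}
and put
\[
\Psi_\gamma(P,\zeta)=P_0u_\zeta+P_1v_\zeta-\int(S_0\wedge S_1-\gamma)\,d\lambda .
\]
If $D^0\le D^1$, add the first entry of $u_\zeta(X^0)$ to the second entry of $v_\zeta(X^1)$ at $t=D^0$, and otherwise do the reverse. This shows that $u_\zeta(X^0)+v_\zeta(X^1)\ge N^1(T)-N^0(T)+b(T)$. Since $\E_Q\lambda[0,T)=\int Q(T>t)\,d\lambda(t)$, we obtain
\begin{equation}\label{eq:weak}
\{\theta(Q)-\vartheta\}\E_QT\le\Psi_\gamma(P,\zeta)\qquad\text{for all }Q\in\cQ_\gamma(P).
\end{equation}
Let $\epsilon_n=K_0\{\log(2/\alpha)/n\}^{1/2}$, where the constant $K_0$, from Lemma~\ref{lem:emp}, depends only on $\tau$, $B$ and the design. Our upper limit is
\[
\wh U_\gamma=\inf\big\{\vartheta:\ \Psi_\gamma(\wh P,\zeta)+\epsilon_n\|\zeta\|\le0\text{ for some }\zeta=(\vartheta,\lambda,p,q)\big\},
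\]
and $\wh L_\gamma$ is obtained by exchanging the arms. For each $\vartheta$ the search is a convex problem, and it does not use $M$. Probabilities are inner or outer as appropriate wherever measurability is not evident.

\begin{theorem}[Minimax rate]\label{thm:rate}
Suppose that Assumption~\ref{asm:design} holds and $0<\alpha\le1/4$. Put
\[
r_n(\gamma)=\min\{n^{-1/4},(n\gamma)^{-1/2}\}.
\]
There are positive constants $K,c,\gamma_0,n_0$, not depending on $n$ or $\gamma$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every pair $P$ and every $n$, there is an event of probability at least $1-\alpha$ on which
$\wh L_\gamma\le L_\gamma(P)\le U_\gamma(P)\le\wh U_\gamma$ for all $\gamma\in[0,1]$.
If $P\in\cP(M)$ and $n\ge n_0$, then on the same event
\[
\max\{\wh U_\gamma-U_\gamma(P),\ L_\gamma(P)-\wh L_\gamma\}\le Kr_n(\gamma)\qquad\text{for all }\gamma\in[0,1].
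\]
\item Let the design be simple, let $P$ be a reference pair, and let $\gamma\le\gamma_0$ and $n\ge n_0$. Suppose that a statistic $\widetilde U$ satisfies $\Pr_Q\{\theta(Q)\le\widetilde U\}\ge1-\alpha$ for all $P'\in\cP(2M)$ and $Q\in\cQ_\gamma(P')$. Then
\[
\Pr\nolimits_P\{\widetilde U\ge U_\gamma(P)+c\,r_n(\gamma)\}\ge1/2 .
\]
\item Let the design be simple and let $\cP(M)$ contain a reference pair. For all $\gamma\in[0,1]$ and $n\ge n_0$,
\[
\inf_{\widetilde U}\ \sup_{P'\in\cP(2M)}\Pr\nolimits_{P'}\{|\widetilde U-U_\gamma(P')|\ge c\,r_n(\gamma)\}\ge1/4 .
\]
\end{enumerate}
\end{theorem}

Part (a) is global: the survival curves may be far apart or may cross any number of times. Its proof has two ingredients. The bound $U_\gamma$ is H\"older continuous of order $1/2$ in $\gamma$, uniformly over $\cP(M)$ (Appendix~\ref{app:stab}). Also, there are nearly optimal certificates whose total variation is controlled by $\|\lambda\|$, although the underlying transport cost is discontinuous (Appendix~\ref{app:cert}). Part (b) shows that the slow rate occurs at every reference pair.

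\begin{corollary}[Failure of root-$n$ intervals]\label{cor:wald}
Let the design be simple and let $P$ be a reference pair. There are monotone laws $Q^n$ whose observed data distributions approach those of $P$ in total variation, and for which the following holds. Every interval whose endpoints are $\Delta(P)+O_p(n^{-1/2})$ under $P$ covers $\theta(Q^n)$ with $Q^n$-probability tending to zero.
\end{corollary}

The corollary applies to the usual Wald intervals for the while-alive contrast. It does not conflict with their validity for $\Delta$. It shows that they cannot be read as intervals for $\theta$, even under monotonicity and even when no test can detect a survival difference.

\begin{remark}[Estimated censoring]
Suppose $G_a$ is replaced by an estimator with $\sup|\wh G_a/G_a-1|=O_p(n^{-1/2})$. Then $\wh P_a$ changes by $O_p(n^{-1/2})$ in total variation. If $\epsilon_n\to0$ and $n^{1/2}\epsilon_n\to\infty$, however slowly, the proof of part (a) gives coverage with probability tending to one and excess at most $K\epsilon_n(\gamma+\epsilon_n)^{-1/2}$.
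\end{remark}

\subsection{Asymptotic optimality under monotonicity}

Let the design be simple, fix a reference pair $P$, and let $z=z_{1-\alpha}$ be the standard normal quantile. A sequence of upper limits $\widetilde U_n$ is \emph{honest} if
\[
\liminf_{n\to\infty}\ \inf_Q\Pr\nolimits_Q\{\theta(Q)\le\widetilde U_n\}\ge1-\alpha,
\]
where the infimum is over monotone $Q$ with marginals in $\cP(2M)$. The direction of monotonicity is not assumed known.

For a continuous weight $\rho>0$, let $F_\rho(D)=\int_0^D\rho$. Let $m_a(t)$ be the $P_a$-conditional mean of $F_\rho(D)$ given the history up to $t$. We fix a bounded, jointly measurable version, defined for all histories, with $m_a(0)=P_aF_\rho$ and $m_a(t)=F_\rho(D)$ for $t\ge D$. Put
\[
\chi_a(t)=\frac{m_a(t)}{G_a(t)}-m_a(0)-\int_0^tm_a(u)\,d\Big\{\frac1{G_a(u)}\Big\},
\qquad
\sigma^2(\rho)=\sum_{a=0}^1\frac{\E_P\{\chi_a(C^a)^2\}}{\pi_a}.
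\]
Because $\chi_a(C)=\chi_a(C\wedge D)$, the variables
\[
Y_i=\sum_{a=0}^1(-1)^a\Big\{m_a(0)+\frac{\ind(A_i=a)}{\pi_a}\chi_{ai}(C_i)\Big\}
\]
are observable. Their mean $\overline Y$ is the augmented inverse probability weighted estimator \citep{tsiatis} of $\Gamma=\int\rho(S_0-S_1)$. Let $\wh\sigma$ be their sample standard deviation, and define
\begin{align*}
\wh\Gamma&=(\overline Y+z\wh\sigma n^{-1/2})_+,\\
\wh R&=\inf_{\eta>0}\big(\wh P_0V_{\rho/\eta}+\wh\Gamma/\eta\big)+B\{\wh S_0(\tau-)-\wh S_1(\tau-)\}_+,\\
\wh U^\rho&=\frac{\wh\mu_1-\wh\mu_0+\wh R}{\wh\nu_0\wedge\wh\nu_1}+\frac{\log n}{n^{1/2}},
\end{align*}
where $\wh\mu_a$, $\wh\nu_a$ and $\wh S_a$ are computed from $\wh P_a$. Finally, let
\[
\Omega(\rho)=\frac{2\sigma(\rho)}{\nu^2}\int_0^\tau\frac{\kappa_0(t)}{\rho(t)}\,dt,
\qquad
\Omega=\inf_\rho\Omega(\rho).
\]
With complete follow-up, $\sigma^2(\rho)=\operatorname{Var}\{F_\rho(D)\}/(\pi_0\pi_1)$.

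\begin{theorem}[Exact efficiency bound]\label{thm:exact}
Let $\mathcal Z$ be standard normal. Then $\Omega>0$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every honest sequence $\widetilde U_n$ and every $x>0$,
\[
\liminf_{n\to\infty}\Pr\nolimits_P\big[n^{1/4}\{\widetilde U_n-\Delta(P)\}>x\big]\ \ge\ \Pr\big[\{\Omega(\mathcal Z+z)_+\}^{1/2}>x\big].
\]
\item For every continuous $\rho>0$, the sequence $\wh U^\rho$ is honest, and under $P$
\[
n^{1/4}\{\wh U^\rho-\Delta(P)\}\overset d\longrightarrow\{\Omega(\rho)\,(\mathcal Z+z)_+\}^{1/2}.
\]
\end{enumerate}
\end{theorem}

A single choice of $\rho$ thus comes arbitrarily close to the bound at all $x>0$ simultaneously. The reference pair acts as a working model. Coverage holds whether or not it is correct, and efficiency holds when it is.

For the upper limit to fall within a small distance $\delta$ of $\Delta$ with probability $\beta>\alpha$, the sample size required is asymptotically
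\[
\Omega^2(z_{1-\alpha}+z_\beta)^2/\delta^4 .
\]
The corresponding requirement for the while-alive contrast itself is of order $\delta^{-2}$.

\section{Extension to cluster-randomized trials}\label{sec:crt}

Now let $i=1,\dots,n$ index independent and identically distributed clusters, with sizes $n_i\le\bar n$. Following \citet{fang}, take $\omega_i=1$ for the cluster-average target and $\omega_i=n_i$ for the individual-average target. Define the participant-level joint law by
\[
Qf=\E\Big\{\frac{\omega_i}{n_i}\sum_{j=1}^{n_i}f(X_{ij}^0,X_{ij}^1)\Big\}\Big/\E(\omega_i).
\]
Then $\Delta(P)$ is the corresponding while-alive contrast of \citet{fang}, and $\theta(Q)$ is its causal counterpart. Theorem~\ref{thm:sqrt} concerns only these laws, so it applies as stated.

Suppose that clusters are assigned with known probabilities $\pi_a$, independently of their baseline information and potential outcomes. Suppose also that each member's censoring time is independent of that member's history given the cluster's baseline information, which includes $n_i$. Its conditional survival function $G_{aij}$ is known and bounded away from zero. Let $\wh P_a$ put mass proportional to
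\[
W_{aij}=\frac{\omega_i}{n_i}\,\frac{\ind(A_i=a,\ C_{ij}\ge D_{ij})}{\pi_aG_{aij}(D_{ij})}
\]
on $X_{ij}$.

\begin{corollary}[Cluster-level inference]\label{cor:crt}
Theorem~\ref{thm:rate}(a) holds for either target under arbitrary dependence within clusters, with $n$ the number of clusters and with constants that also depend on $\bar n$.
\end{corollary}

The rate cannot be improved over this class of trials, since it includes clusters of size one. Covariates or cluster membership can restrict the coupling beyond what $P$ implies. In that case the bounds remain valid, but they need not be the narrowest possible.

\section{Numerical illustration}\label{sec:illustration}

For the HF-ACTION trial at four years, \citet{fang} report a while-alive contrast of $-0.025$ hospitalizations per year alive. The restricted mean survival times are $3.504$ and $3.549$ years, about sixteen days apart. To gauge the leading term in Theorem~\ref{thm:sqrt}, take an event rate of $0.53$ per year and a death density of $0.06$ per year. Treat events and death as independent, so that $\kappa\approx0.032$. Let the survival gap grow linearly in time, with area $0.045$. Then
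\[
\frac1\nu\int_0^4(2\kappa g)^{1/2}dt\approx0.03 .
\]
This is an order-of-magnitude calculation and not a reanalysis. In HF-ACTION the survival gap favors exercise training, so the ambiguity points toward a larger benefit. A gap of the same size in the other direction would be large enough to account for the whole estimated contrast. If hospitalization raises the short-term risk of death, then $\kappa$ and the ambiguity are larger.

\section{Discussion}\label{sec:discussion}

Dividing by time alive makes a correction that is linear in the survival gap, whereas the selection it is meant to correct can be of square-root order. Similar survival curves therefore give much less support to a causal reading of the while-alive contrast than experience with trimming bounds suggests.

The proofs also show how the difficulty can be avoided. It arises because a whole event can fit into an arbitrarily short stretch of life. If the burden accrues at a bounded rate, as days in hospital do, then $R_a\le K\int e_a$ and the discrepancy is linear in the gap. The same is true under a cross-world assumption that bounds the event rate during the extra life. Such an assumption excludes treatments whose effect on death is concentrated around acute episodes, and it needs a clinical justification.

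Our results have several limitations. The number of events per participant is bounded, and the censoring law is known or estimable at the root-$n$ rate. The constant in the finite-sample intervals is conservative, and we have not studied their numerical performance. The exact efficiency bound is proved without covariates or clustering. Finally, we do not address adaptation to well-separated survival curves, where a faster rate may be possible.

\begin{thebibliography}{99}

\bibitem[Armstrong and Koles\'ar(2018)]{armstrong}
Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86, 655--683.

\bibitem[Baer et al.(2023)]{baer}
Baer, B. R., Bui, T., Mork, D., Strawderman, R. L. and Ertefaie, A. (2023). Causal inference for the expected number of recurrent events in the presence of a terminal event. arXiv:2306.16571.

\bibitem[Baklicharov et al.(2025)]{baklicharov}
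Baklicharov, G., Van Lancker, K. and Vansteelandt, S. (2025). Robust evaluation of treatment effects in longitudinal studies with truncation by death or other intercurrent events. arXiv:2509.10067.

\bibitem[Cambanis et al.(1976)]{cambanis}
Cambanis, S., Simons, G. and Stout, W. (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 36, 285--294.

\bibitem[Donoho(1994)]{donoho}
Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 238--270.

\bibitem[Fang et al.(2026)]{fang}
Fang, X., Zhao, D. and Li, F. (2026). Doubly robust estimation of while-alive estimands in individually-randomized and cluster-randomized trials. arXiv:2608.15969.

\bibitem[Frangakis and Rubin(2002)]{frangakis}
Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. \emph{Biometrics}, 58, 21--29.

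\bibitem[Ghosh and Lin(2000)]{ghosh}
Ghosh, D. and Lin, D. Y. (2000). Nonparametric analysis of recurrent events and death. \emph{Biometrics}, 56, 554--562.

\bibitem[Huang et al.(2026)]{huang}
Huang, Y., Zhou, L., Zhang, M. and Song, P. X. K. (2026). Model-assisted causal inference for the treatment effect on recurrent events in the presence of terminal events. arXiv:2601.01245.

\bibitem[Hundrieser et al.(2024)]{hundrieser}
Hundrieser, S., Staudt, T. and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 60, 824--846.

\bibitem[Janvin et al.(2024)]{janvin}
Janvin, M., Young, J. G., Ryalen, P. C. and Stensrud, M. J. (2024). Causal inference with recurrent and competing events. \emph{Lifetime Data Analysis}, 30, 59--118.

\bibitem[Ji et al.(2023)]{ji}
Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

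\bibitem[Kellerer(1984)]{kellerer}
Kellerer, H. G. (1984). Duality theorems for marginal problems. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 67, 399--432.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Lee(2009)]{lee}
Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. \emph{Review of Economic Studies}, 76, 1071--1102.

\bibitem[Mao(2023)]{mao}
Mao, L. (2023). Nonparametric inference of general while-alive estimands for recurrent events. \emph{Biometrics}, 79, 1749--1760.

\bibitem[Ohnishi et al.(2025)]{ohnishi}
Ohnishi, Y., Harhay, M. O., Tong, G. and Li, F. (2025). Principal stratification with recurrent events truncated by a terminal event: a nested Bayesian nonparametric approach. arXiv:2506.19015.

\bibitem[Pepe and Fleming(1989)]{pepe}
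Pepe, M. S. and Fleming, T. R. (1989). Weighted Kaplan--Meier statistics: a class of distance tests for censored survival data. \emph{Biometrics}, 45, 497--507.

\bibitem[Schmidli et al.(2023)]{schmidli}
Schmidli, H., Roger, J. H. and Akacha, M. (2023). Estimands for recurrent event endpoints in the presence of a terminal event. \emph{Statistics in Biopharmaceutical Research}, 15, 238--248.

\bibitem[Sion(1958)]{sion}
Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 171--176.

\bibitem[Tsiatis(2006)]{tsiatis}
Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.

\bibitem[van der Vaart and Wellner(1996)]{vw}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vincent(1993)]{vincent}
Vincent, L. (1993). Morphological grayscale reconstruction in image analysis: applications and efficient algorithms. \emph{IEEE Transactions on Image Processing}, 2, 176--201.

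\bibitem[Wei et al.(2023)]{wei}
Wei, J., M\"utze, T., Jahn-Eimermacher, A. and Roger, J. (2023). Properties of two while-alive estimands for recurrent events and their potential estimators. \emph{Statistics in Biopharmaceutical Research}, 15, 257--267.

\bibitem[Zhang and Rubin(2003)]{zhangrubin}
Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{Journal of Educational and Behavioral Statistics}, 28, 353--368.

\bibitem[Zhao et al.(2026)]{zhao}
Zhao, R., Stensrud, M. and Wang, L. (2026). Causal inference for all: marginal estimands for outcomes truncated by death. arXiv:2607.00222.

\end{thebibliography}

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Appendix}

Section~\ref{app:prelim} collects elementary facts, and Section~\ref{app:sqrt} proves Theorem~\ref{thm:sqrt}. Sections~\ref{app:stab} and~\ref{app:cert} establish the two structural results behind Theorem~\ref{thm:rate}, which is proved together with its corollaries in Section~\ref{app:rate}. Section~\ref{app:exact} proves Theorem~\ref{thm:exact}.

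\section{Full data preliminaries}\label{app:prelim}

Let $P\in\cP(M)$.

\paragraph{Denominators.} Every coupling has $Q(T>t)\ge1-2Mt$. Hence
\[
\E_QT\ge\underline\nu:=\int_0^\tau(1-2Mt)_+\,dt>0,\qquad|\theta(Q)|\le\bar\theta:=B/\underline\nu .
\]

\paragraph{Short displacements.} By Assumption~\ref{asm:reg}(ii) for $D<\tau$ and (i) for $D=\tau$,
\begin{equation}\label{eq:short}
P_a(J\ge1,\ D-E_J\le\delta)\le M(1+\tau)\delta .
\end{equation}
The part of any coupling on which $D^a-T\le\delta$ therefore contributes at most $K\delta$ to $R_a$.

\paragraph{Quantile coupling.} Given two finite measures of equal mass on histories, match their death times by quantile, and draw the two histories independently given their death times. Under this coupling, $e_0$ and $e_1$ are the positive and negative parts of the difference between the two survival functions. In particular, $\cQ_0(P)$ is nonempty. The quantile coupling minimizes the integral of every convex function of $D^1-D^0$ \citep{cambanis}.

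\paragraph{Event-free perturbations.} Let $h$ be Lipschitz on $[0,\tau]$ with $h(0)=0$, and let $f^\circ$ be the subdensity of event-free deaths under $P_1$. Define $\xi^{[h]}$ to equal $h'(D)/f^\circ(D)$ on event-free deaths, $-h(\tau)/P_1(J=0,D=\tau)$ on event-free survival, and zero elsewhere. By Assumption~\ref{asm:reg}(iii), $\xi^{[h]}$ is bounded, and
\begin{equation}\label{eq:tilt}
P_1\xi^{[h]}=0,\qquad P_1\{\xi^{[h]}\ind(D>t)\}=-h(t),\qquad\|\xi^{[h]}\|_{L^2(P_1)}\le K\|h'\|_2 .
\end{equation}

\paragraph{Level sets.} For a subset $O$ of the line, let $\#O$ be its number of connected components. If $f$ has bounded variation on an interval, then
\begin{equation}\label{eq:coarea}
\int_{y_0}^{y_1}\#\{f>y\}\,dy\le y_1-y_0+\TV(f).
\end{equation}
Indeed, the graph of $f$ with its jumps filled in meets the level $y$ between any two components. Banach's indicatrix formula then gives \eqref{eq:coarea}.

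\section{Proof of the square-root law}\label{app:sqrt}

\begin{lemma}\label{lem:V}
Under Assumption~\ref{asm:kappa}, for every continuous $\rho>0$,
\[
P_0V_{\rho/\eta}=\eta\int_0^\tau\frac{\kappa_0(t)}{2\rho(t)}\,dt+o(\eta)\qquad(\eta\downarrow0).
\]
\end{lemma}

\begin{proof}
Only events within $B\eta/\min\rho$ of death affect $V_{\rho/\eta}$. Histories with two such events contribute $o(\eta)$. For any other history with $D<\tau$ and a last event of type $k$, we have $V_{\rho/\eta}=(w_k-\eta^{-1}\int_{E_J}^D\rho)_+$. Substituting $E_J=t-\eta x$ gives
\[
P_0V_{\rho/\eta}=\eta\sum_k\int_0^\tau\!\!\int_0^{t/\eta}j_{0k}(t-\eta x,t)\Big(w_k-\frac1\eta\int_{t-\eta x}^t\rho\Big)_+dx\,dt+o(\eta).
\]
The inner integral is uniformly bounded and tends to $j_{0k}(t,t)w_k^2/\{2\rho(t)\}$. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
\emph{Part (a).} Put $\epsilon=\gamma+\|S_0-S_1\|_\infty$, so that $e_a\le\epsilon$. By \eqref{eq:decomp},
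\begin{equation}\label{eq:diff}
\Big|\theta(Q)-\Delta(P)-\frac{R_0-R_1}{\E_QT}\Big|\le K\epsilon .
\end{equation}
For the constant weight $\rho=1/\delta$, \eqref{eq:short} gives $P_0V_\rho\le K\delta$. Hence \eqref{eq:price} gives $R_0\le K\delta+\tau\epsilon/\delta+B\epsilon$ for every $\delta>0$, and so $R_0\le K\epsilon^{1/2}$. The same holds for $R_1$.

\emph{Part (b), upper bound.} By symmetry we treat only $U$. Write $s=s_n$, and note that $P^n\in\cP(2M)$ for large $n$. The functions $g_0^n/s$ are uniformly bounded and $1$-Lipschitz. It therefore suffices to prove the claim along subsequences on which they converge uniformly to a continuous $h\ge0$. By \eqref{eq:diff}, and since $\E_QT\to\nu$, we must show that
\begin{equation}\label{eq:goal}
s^{-1/2}\sup_{Q\in\cQ_{\gamma_n}(P^n)}(R_0-R_1)\to\int_0^\tau(2\kappa_0h)^{1/2}.
\end{equation}
Apply \eqref{eq:price} with the weight $\rho s^{-1/2}$. We have $R_1\ge0$, $e_0\le g_0^n$ and $P_0^nV=\{1+o(1)\}P_0V$. By Lemma~\ref{lem:V}, the upper limit of the left side of \eqref{eq:goal} is at most $\int\{\kappa_0/(2\rho)+\rho h\}$. Take $\rho=\{\kappa_0/(2h+\varepsilon)\}^{1/2}$ and let $\varepsilon\downarrow0$.

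\emph{Part (b), lower bound.} Fix a continuous function $d\ge0$ whose support is a compact subset of $\{t\in(0,\tau):h(t)>0\}$, with $\kappa_0d^2/2<h$ on that support. Let $\Xi_0$ be the restriction of $P_0^n$ to histories with
\[
D<\tau,\qquad J\ge1,\qquad D-E_J<w_k\,d(D)\,s^{1/2},
\]
where $k$ is the type of the last event. Pair each such history with the event-free history that dies at $E_J-s$, which is positive for large $n$. Let $\Xi_1$ be the resulting measure on these partners. By Assumption~\ref{asm:reg}(ii), their death times have density at most $Ks^{1/2}$. By Assumption~\ref{asm:reg}(iii), for large $n$ we have $\Xi_1\le P_1^n$, and $P_1^n-\Xi_1$ has death density at least $1/(4M)$ on $(0,\tau)$. Complete the coupling $Q$ with the quantile coupling of $P_0^n-\Xi_0$ and $P_1^n-\Xi_1$.

The selected pairs contribute $\ell(t)=\Xi_0(E_J-s\le t<D)$ to $e_0(t)$. For type $k$, the relevant values of $(E_J,D)$ lie within $Ks^{1/2}$ of $(t,t)$ and fill an area at most $sw_k^2d(t)^2/2+o(s)$. Thus
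\[
\ell(t)\le s\,\kappa_0(t)d(t)^2/2+o(s)
\]
uniformly in $t$. Moreover, $\ell$ vanishes at distances greater than $Ks^{1/2}$ from the support of $d$, and $h-\kappa_0d^2/2$ is bounded away from zero near that support. Hence $\ell\le g_0^n$ for large $n$. It follows that
\[
e_0=\ell+(S_0^n-S_1^n-\ell)_+=\max(\ell,\ S_0^n-S_1^n)\le g_0^n ,
\]
so $Q\in\cQ_{\gamma_n}(P^n)$.

In each selected pair the last event occurs after $T$. Therefore
\[
R_0\ge\sum_kw_k\int_0^\tau j_{0k}(t,t)\,w_kd(t)s^{1/2}\,dt+o(s^{1/2})=s^{1/2}\int_0^\tau\kappa_0d+o(s^{1/2}).
\]
The survival functions of the two remainders differ by at most $Ks$. Together with the lower bound on the death density, this gives $D^1-D^0\le Ks$ under their quantile coupling. So $R_1\le Ks$ by \eqref{eq:short}. The supremum of $\int\kappa_0d$ over the admissible $d$ is $\int(2\kappa_0h)^{1/2}$, which proves \eqref{eq:goal}.
\end{proof}

\section{Stability of the sharp bounds}\label{app:stab}

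Define
\[
H_\gamma(P,\vartheta)=\sup_{Q\in\cQ_\gamma(P)}\E_Q\{N^1(T)-N^0(T)-\vartheta T\}
=\sup_{Q\in\cQ_\gamma(P)}\{\theta(Q)-\vartheta\}\E_QT .
\]
Then $H_\gamma\{P,U_\gamma(P)\}=0$. The constraint $Q(T>t)\ge S_0\wedge S_1-\gamma$ is linear in $(Q,\gamma)$, so $H_\gamma$ is concave in $\gamma$.

For a finite measure $\Xi$ on intervals, let $\ell_\Xi(t)$ be the mass of the intervals that contain $t$.

\begin{lemma}[Thin subcover]\label{lem:cover}
For every $\gamma>0$ there is a measure $\Sigma\le\Xi$ with $\ell_\Xi\wedge\gamma\le\ell_\Sigma\le2\gamma$ everywhere.
\end{lemma}

\begin{proof}
The densities $d\Sigma/d\Xi\in[0,1]$ that satisfy the first inequality form a nonempty weakly compact subset of $L^2(\Xi)$. Choose one of least total mass, and suppose that $\ell_\Sigma(t)>2\gamma$. Within the part of $\Sigma$ on intervals containing $t$, take mass $\gamma$ with the smallest left endpoints and mass $\gamma$ with the largest right endpoints. Discard the rest of that part. For any $t'$, the mass of intervals containing both $t$ and $t'$ is either unchanged or still at least $\gamma$. The first inequality is thus preserved while the total mass decreases, a contradiction.
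\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
For $P\in\cP(M)$, $\gamma\ge0$ and $\epsilon>0$,
\[
U_{\gamma+\epsilon}(P)-U_\gamma(P)\le K\epsilon(\gamma+\epsilon)^{-1/2}.
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:holder}
H_\gamma(P,\vartheta)-H_0(P,\vartheta)\le K\gamma^{1/2}\qquad(|\vartheta|\le\bar\theta).
\end{equation}
We may assume $0<\gamma\le1$. Take $Q\in\cQ_\gamma(P)$ and put $\delta=\gamma^{1/2}$. Let $\Xi_a$ be the restriction of $Q$ to $\{D^a-D^{1-a}>\delta\}$, and attach to each such pair the interval $[D^{1-a},D^a)$. Let $\Sigma_a\le\Xi_a$ be given by Lemma~\ref{lem:cover}. By \eqref{eq:g},
\[
\ell_a:=\ell_{\Xi_a-\Sigma_a}\le(e_a-\gamma)_+\le(S_a-S_{1-a})_+ .
\]
Keep the two measures $\Xi_a-\Sigma_a$. Replace the remainder $Q^r=Q-\sum_a(\Xi_a-\Sigma_a)$ by the quantile coupling $\widetilde Q^r$ of its marginals, and call the resulting coupling $\widetilde Q$.

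The survival functions of the marginals of $Q^r$ differ by $S_0-S_1-\ell_0+\ell_1$. Where $S_0\ge S_1$, we have $\ell_1=0$ and this difference is nonnegative, so $e_1=0$ under $\widetilde Q$. Similarly $e_0=0$ where $S_0\le S_1$. Thus $\widetilde Q\in\cQ_0(P)$.

By the convexity property of the quantile coupling,
\[
\int(|D^1-D^0|-\delta)_+\,d\widetilde Q^r\le\int(|D^1-D^0|-\delta)_+\,dQ^r\le\int_0^\tau(\ell_{\Sigma_0}+\ell_{\Sigma_1})\le4\gamma\tau .
\]
Hence each of $Q^r$ and $\widetilde Q^r$ gives mass at most $4\gamma\tau/\delta$ to $\{|D^1-D^0|>2\delta\}$. By \eqref{eq:short}, each contributes at most $K\delta+4B\gamma\tau/\delta=K\gamma^{1/2}$ to $R_0$ and to $R_1$. So $R_0-R_1$ changes by at most $K\gamma^{1/2}$ in passing from $Q$ to $\widetilde Q$, while $\E T$ changes by at most $\gamma\tau$. This proves \eqref{eq:holder}.

Now take $\vartheta=U_\gamma(P)$. Concavity and \eqref{eq:holder} give
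\[
H_{\gamma+\epsilon}=H_{\gamma+\epsilon}-H_\gamma\le\frac{\epsilon}{\gamma+\epsilon}(H_{\gamma+\epsilon}-H_0)\le K\epsilon(\gamma+\epsilon)^{-1/2}.
\]
Finally, $U_{\gamma+\epsilon}-U_\gamma\le H_{\gamma+\epsilon}/\underline\nu$.
\end{proof}

\section{Certificates of bounded variation}\label{app:cert}

We use the duality theorem of \citet{kellerer}. For probability measures $P_0,P_1$ on standard Borel spaces and a bounded Borel function $f$ on the product, the supremum of $Qf$ over couplings equals the infimum of $P_0u+P_1v$ over integrable Borel functions with $u(x_0)+v(x_1)\ge f(x_0,x_1)$ everywhere.

\begin{proposition}[Regular certificates]\label{prop:cert}
There is a constant $K_1$ with the following property. For all $P\in\cP(M)$, $|\vartheta|\le\bar\theta+1$, $\gamma>0$ and $\epsilon>0$, some certificate $\zeta=(\vartheta,\lambda,p,q)$ satisfies
\[
\|\zeta\|\le K_1(1+\|\lambda\|),\qquad
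\Psi_\gamma(P,\zeta)\le H_{\gamma+\epsilon}(P,\vartheta)+\epsilon .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the multiplier.} For every coupling, $Q(T>t)-S_0(t)\wedge S_1(t)$ is $3M$-Lipschitz on $[0,\tau)$. Choose a finite grid within distance $\epsilon/(3M)$ of every point of $[0,\tau)$. Any coupling that satisfies Assumption~\ref{asm:mono} on the grid belongs to $\cQ_{\gamma+\epsilon}(P)$. The quantile coupling satisfies these finitely many linear constraints strictly. By Lagrange duality under Slater's condition, there is a measure $\lambda$ on the grid with
\[
\sup_Q Qf-\int(S_0\wedge S_1-\gamma)\,d\lambda\le H_{\gamma+\epsilon}(P,\vartheta),
\qquad f=N^1(T)-N^0(T)+b(T),
\]
where the supremum is over all couplings.

\emph{Step 2: reduction to functions of time.} Kellerer's theorem gives $u,v$ with $u(x_0)+v(x_1)\ge f$ and $P_0u+P_1v\le\sup_QQf+\epsilon$. Let $L=\sup|f|\le K(1+\|\lambda\|)$. Move a constant from $u$ to $v$ so that $\inf u=0$, which forces $v\ge-L$. Replacing $u$ by $u\wedge2L$ and $v$ by $v\wedge L$ preserves the inequality, so both may be taken bounded by $2L$. Define
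\[
p(t)=\inf_{x:\,D=t}\{u(x)+N(t)-b(t)\},\qquad
q(t)=\inf_{x:\,D=t}\{v(x)-N(t)-b(t)\}.
\]
These functions are bounded by $K(1+\|\lambda\|)$. They are Lebesgue measurable because their strict sublevel sets are projections of Borel sets.

Define $u_\zeta,v_\zeta$ from them by \eqref{eq:uv}. The first entries are at most $u$ and $v$ by construction. If $t\le D^1$, then $v(x_1)\ge N^1(t)-N^0(t)+b(t)-u(x_0)$ for every $x_0$ with $D^0=t$. Hence $v(x_1)\ge N^1(t)-p(t)$. In the same way, $u(x_0)\ge-N^0(t)-q(t)$ for $t\le D^0$. So $u_\zeta\le u$ and $v_\zeta\le v$. It remains to control the variation of $p$ and $q$.

\emph{Step 3: two free modifications.} Replace $q$ by its running infimum $\inf_{t'\le t}q(t')$. Since $N$ is nondecreasing, $u_\zeta$ is unchanged, and $v_\zeta$ does not increase. Now $q$ is nonincreasing. Put $\underline p=-q-b$, so that $\TV(q)+\TV(\underline p)\le K(1+\|\lambda\|)$.

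Next replace $p$ by $p\vee\underline p$. Again $u_\zeta$ is unchanged, since its second entry is at least $-N(D)-q(D)$, and $v_\zeta$ does not increase. For any $p\ge\underline p$,
\begin{equation}\label{eq:free}
u_\zeta=p(D)+b(D)\quad\text{on event-free histories.}
\end{equation}

\emph{Step 4: removing narrow peaks.} We apply a level-set filter of the kind used in mathematical morphology \citep{vincent}. Let $\delta=M^{-2}$. Let $O_y$ be the union of those components of $\{p>y\}$ that have length at least $\delta$, or have $0$ or $\tau$ as an endpoint, or meet $\{\underline p>y\}$. The sets $O_y$ decrease in $y$. Put $\widetilde p(t)=\sup\{y:t\in O_y\}$, so that $\underline p\le\widetilde p\le p$.

Each component of $\{\underline p>y\}$ lies in a single component of $\{p>y\}$. Therefore $\#O_y\le\tau/\delta+2+\#\{\underline p>y\}$. Since $\widetilde p=\inf p+\int_{\inf p}^{\sup p}\ind_{O_y}\,dy$, inequality \eqref{eq:coarea} gives
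\[
\TV(\widetilde p)\le2(\tau/\delta+3)(\sup p-\inf p)+2\TV(\underline p)\le K(1+\|\lambda\|).
\]
Thus $\widetilde\zeta=(\vartheta,\lambda,\widetilde p,q)$ has the required size. We show that the filtering does not increase the objective.

In arm $0$, lowering $p$ cannot increase $u_\zeta$, and \eqref{eq:free} gives $u_{\widetilde\zeta}\le u-\ind(J=0)(p-\widetilde p)(D)$. By Assumption~\ref{asm:reg}(iii),
\begin{equation}\label{eq:gain}
P_0u_{\widetilde\zeta}\le P_0u-M^{-1}\int_0^\tau(p-\widetilde p).
\end{equation}

In arm $1$, let $I_0,\dots,I_J$ be the successive intervals of $(0,D]$ on which $N$ is constant, with values $N_0,\dots,N_J$. The second entry of $v_\zeta$ is $\max_j(N_j-\inf_{I_j}p)$. If $I$ is an interval and $y<\inf_Ip$, then $I$ lies in one component of $\{p>y\}$, so either $I\subset O_y$ or $I\cap O_y=\emptyset$. This has two consequences.

First, if $I$ has length at least $\delta$ or has $0$ or $\tau$ as an endpoint, then $I\subset O_y$ for all such $y$. In that case $\inf_I\widetilde p=\inf_Ip$. Second, if $\inf_I\widetilde p<y<\inf_Ip$, then $I\not\subset O_y$, and so $\widetilde p\le y$ on all of $I$. Thus $\widetilde p$ is constant on $I$ whenever the two infima differ. In every case,
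\[
\inf_Ip-\inf_I\widetilde p\le(p-\widetilde p)(t)\qquad\text{for all }t\in I .
\]
Taking $t=E_j$ in $I_j$, we conclude that
\[
v_{\widetilde\zeta}\le v+\sum_{j=1}^J\ind(E_{j+1}-E_j<\delta,\ E_{j+1}<\tau)\,(p-\widetilde p)(E_j).
\]
By Assumption~\ref{asm:reg}(ii), $P_1v_{\widetilde\zeta}\le P_1v+M\delta\int_0^\tau(p-\widetilde p)$. Since $M\delta=M^{-1}$, adding \eqref{eq:gain} gives $P_0u_{\widetilde\zeta}+P_1v_{\widetilde\zeta}\le P_0u+P_1v$. Steps 1 and 2 now give the stated bound on $\Psi_\gamma(P,\widetilde\zeta)$.
\end{proof}

\section{Proof of the minimax rate}\label{app:rate}

\subsection{Upper bound}

\begin{lemma}[Uniform deviation]\label{lem:emp}
Under Assumption~\ref{asm:design}, or under the design of Section~\ref{sec:crt}, there is a constant $K_0$, depending only on $\tau$, $B$ and the design, with the following property. For every $P$, with probability at least $1-\alpha$,
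\[
|\Psi_\gamma(\wh P,\zeta)-\Psi_\gamma(P,\zeta)|\le\epsilon_n\|\zeta\|
\]
for all $\zeta$, all $\gamma$, and both labelings of the arms.
\end{lemma}

\begin{proof}
Let $\mathcal F$ consist of the constant $1$, the indicators $\ind(D>t)$, and the functions $u_\zeta/\|\zeta\|$ and $v_\zeta/\|\zeta\|$. This class is uniformly bounded. We claim that its Rademacher average over any $n$ histories is at most $Kn^{-1/2}$.

If $\|f\|_\infty+\TV(f)\le1$ and $I$ is an interval, then
\[
\inf_If=-1+\int_{-1}^1\sum_O\ind(I\subset O)\,dy ,
\]
where the sum is over the components $O$ of $\{f>y\}$. By \eqref{eq:coarea}, this is $-1$ plus a mixture of the indicators $I\mapsto\ind(I\subset O)$ with total weight at most $3$. As $O$ ranges over intervals, these indicators have VC dimension at most $2$, because among any three intervals one lies in the convex hull of the other two. The functions $I\mapsto\inf_If$ therefore have Rademacher average at most $Kn^{-1/2}$ \citep[Section~2.6]{vw}.

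Each of $u_\zeta/\|\zeta\|$ and $v_\zeta/\|\zeta\|$ is a maximum of $B+2$ terms, where we repeat the last interval $I_J$ when $J<B$. Each term is a bounded multiple of a fixed bounded function plus a bounded multiple of such an infimum, taken over $I_j$ or over $\{D\}$. The identity $2\max(x,y)=x+y+|x-y|$ and the contraction inequality \citep[Theorem~4.12]{ledoux} prove the claim.

Treat an IRT as a CRT with clusters of size one. Put
\[
\widetilde P_af=\frac1{n\E(\omega_i)}\sum_{i,j}W_{aij}f(X_{ij}),
\]
which has mean $P_af$. For each $j\le\bar n$, the terms are independent across clusters and have bounded weights, with $W_{aij}=0$ for $j>n_i$. Symmetrization and contraction give $\E\sup_{\mathcal F}|\widetilde P_af-P_af|\le Kn^{-1/2}$. By the bounded differences inequality, with probability at least $1-\alpha$ this supremum is at most $K\{\log(2/\alpha)/n\}^{1/2}$ for both arms. The same bound holds for $\wh P_a$, because $|\wh P_af-\widetilde P_af|\le|1-\widetilde P_a1|\sup|f|$. Finally,
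\[
|\Psi_\gamma(\wh P,\zeta)-\Psi_\gamma(P,\zeta)|\le|(\wh P_0-P_0)u_\zeta|+|(\wh P_1-P_1)v_\zeta|+\|\lambda\|\max_a\|\wh S_a-S_a\|_\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a) and Corollary~\ref{cor:crt}]
Work on the event of Lemma~\ref{lem:emp}, and write $\epsilon=\epsilon_n$. Any certificate admitted in the definition of $\wh U_\gamma$ has $\Psi_\gamma(P,\zeta)\le0$. By \eqref{eq:weak}, $\wh U_\gamma\ge U_\gamma(P)$.

Now let $P\in\cP(M)$, and put
\[
\gamma'=\gamma+2K_1\epsilon,\qquad\vartheta=U_{\gamma'+\epsilon}(P)+(2K_1+1)\epsilon/\underline\nu .
\]
For $n\ge n_0$ we have $|\vartheta|\le\bar\theta+1$. Also $H_{\gamma'+\epsilon}(P,\vartheta)\le-(2K_1+1)\epsilon$. The certificate that Proposition~\ref{prop:cert} provides for $\gamma'$ satisfies
\[
\Psi_\gamma(\wh P,\zeta)+\epsilon\|\zeta\|\le\Psi_\gamma(P,\zeta)+2K_1\epsilon(1+\|\lambda\|)=\Psi_{\gamma'}(P,\zeta)+2K_1\epsilon\le0 .
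\]
Hence $\wh U_\gamma\le\vartheta$. By Proposition~\ref{prop:stab},
\[
\wh U_\gamma-U_\gamma(P)\le K\epsilon(\gamma+\epsilon)^{-1/2}+K\epsilon\le Kr_n(\gamma).
\]
Exchanging the arms gives the statements for $\wh L_\gamma$.
\end{proof}

\subsection{Lower bounds}

Fix a reference pair $P$. For small $y\ge0$, let $P^y$ have $P_0^y=P_0$ and $dP_1^y=(1+y\xi^{[h]})\,dP_1$, with $h(t)=t$ in \eqref{eq:tilt}. Then $P^y\in\cP(2M)$, $S_0^y(t)-S_1^y(t)=yt$ and $\Delta(P^y)=\Delta(P)+O(y)$. The likelihood ratio of one complete observation is $1+O(y)$. The laws of the whole sample under $P$ and $P^y$ are therefore within $Kyn^{1/2}$ in total variation. By Theorem~\ref{thm:sqrt}, there are positive constants $c_2,K_2,y_0$ with
\begin{equation}\label{eq:two}
U_\gamma(P)\le\Delta(P)+K_2\gamma^{1/2},\qquad
U_\gamma(P^y)\ge U_0(P^y)\ge\Delta(P)+c_2y^{1/2}\quad(y\le y_0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
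Let $\epsilon=cn^{-1/2}$, with $c$ so small that the sample laws under $P$ and $P^\epsilon$ are within $1/4$ in total variation. Choose $K_3\ge1$ with $c_2K_3^{1/2}\ge K_2+1$, and put $y_1=K_3(\gamma+\epsilon)$. For suitable $\gamma_0$ and $n_0$ we have $y_1\le y_0$. Then \eqref{eq:two} gives $U_\gamma(P^{y_1})-U_\gamma(P)\ge(\gamma+\epsilon)^{1/2}$.

Along the path $P^y$, Assumption~\ref{asm:mono} reads $e_1\le\gamma$, which is preserved by mixing. Hence $y\mapsto H_\gamma\{P^y,U_\gamma(P)\}$ is concave. It vanishes at $0$ and is at least $c(\gamma+\epsilon)^{1/2}$ at $y_1$. Since $\E T\le\tau$,
\begin{equation}\label{eq:sep}
U_\gamma(P^\epsilon)-U_\gamma(P)\ge\frac1\tau\cdot\frac{\epsilon}{y_1}\cdot c(\gamma+\epsilon)^{1/2}\ge c\,r_n(\gamma).
\end{equation}
Choose $Q\in\cQ_\gamma(P^\epsilon)$ with $\theta(Q)\ge U_\gamma(P)+cr_n(\gamma)/2$. The event $\{\widetilde U\ge\theta(Q)\}$ has probability at least $1-\alpha$ under $P^\epsilon$. It therefore has probability at least $3/4-\alpha\ge1/2$ under $P$.
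\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(c)]
By the two-point method, it suffices to find two pairs in $\cP(2M)$ whose sample laws are within $1/4$ in total variation and whose values of $U_\gamma$ differ by at least $cr_n(\gamma)$. For $\gamma\le\gamma_0$ this is \eqref{eq:sep}. For $\gamma>\gamma_0$, a difference of $cn^{-1/2}$ is enough.

Start from a reference pair. For $\phi\in[0,\pi/2]$, erase all of a participant's events under arm $0$ with probability $\sin^2\phi$, and otherwise erase all of the events under arm $1$. The resulting pairs lie in $\cP(M)$. At $\phi=0$ we have $U_\gamma\le0$. At $\phi=\pi/2$ we have $U_\gamma\ge\mu_1/\nu>0$. The data depend on $\phi$ only through $n$ Bernoulli variables, each with Hellinger affinity $\cos(\phi-\phi')$ between $\phi$ and $\phi'$. The sample laws are therefore within $n^{1/2}|\phi-\phi'|$ in total variation. Divide $[0,\pi/2]$ into at most $8n^{1/2}$ steps of length at most $n^{-1/2}/4$. Across one of these steps, $U_\gamma$ changes by at least $\mu_1/(8\nu n^{1/2})$.
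\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wald}]
Take $y=n^{-3/4}$, so that the total variation distance tends to zero. By \eqref{eq:two}, some $Q^n\in\cQ_0(P^y)$ has $\theta(Q^n)\ge\Delta(P)+cn^{-3/8}$. This law has $e_1=0$, so it is monotone. Under $Q^n$ the endpoints of the interval are still $\Delta(P)+O_p(n^{-1/2})$, and the coverage probability tends to zero.
\end{proof}

\section{Proof of the efficiency bound}\label{app:exact}

We use two identities for $\chi_a$. The censoring time has an atom of mass $G_a(\tau)$ at $\tau$ and law $-dG_a$ below it, and $G_a\,d(1/G_a)=-dG_a/G_a$. Hence, for every fixed history,
\begin{equation}\label{eq:chi1}
\E\{\chi_a(C^a)\mid X^a\}=m_a(\tau)-m_a(0)=F_\rho(D^a)-m_a(0).
\end{equation}
Under $P_a$, $m_a$ is a martingale. Substituting this into the definition of $\chi_a$ gives
\begin{equation}\label{eq:chi2}
\E_P\{\chi_a(\tau)\mid\mathcal O^a\}=\chi_a(C^a),
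\end{equation}
where $\mathcal O^a$ consists of $C^a$ and the history $X^a$ up to $C^a$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Let $Q$ be monotone with marginals $P'\in\cP(2M)$. In this paragraph and the next, all population quantities refer to $P'$. Monotonicity gives $\E_QT=\nu_0\wedge\nu_1$, $e_0=(S_0-S_1)_+$ and $\int\rho e_0=\Gamma_+$. Put $\psi(y)=\inf_{\eta>0}(P_0'V_{\rho/\eta}+y/\eta)$, a nondecreasing function with values in $[0,B]$. By \eqref{eq:decomp}, \eqref{eq:price} and $R_1\ge0$,
\[
\theta(Q)\le\Upsilon(\Gamma_+),\qquad
\Upsilon(y):=\frac{\mu_1-\mu_0+\psi(y)+B\{S_0(\tau-)-S_1(\tau-)\}_+}{\nu_0\wedge\nu_1}.
\]
The functions $V_{\rho/\eta}$ are bounded and pointwise monotone in $\eta$, so they form a VC subgraph class. The argument of Lemma~\ref{lem:emp} then gives, uniformly in $Q$,
\begin{equation}\label{eq:Urho}
\wh U^\rho=\Upsilon(\wh\Gamma)+n^{-1/2}\log n+O_p(n^{-1/2}).
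\end{equation}

The $Y_i$ are bounded, and by \eqref{eq:chi1} they have mean $\Gamma$ under every $P'$. Again by \eqref{eq:chi1}, their variance is at least $c\operatorname{Var}_{P_0'}\{F_\rho(D)\}$, which Assumption~\ref{asm:reg}(iii) bounds away from zero. The Berry--Esseen theorem and the uniform consistency of $\wh\sigma$ give $\Pr_Q(\Gamma_+\le\wh\Gamma)\ge1-\alpha-o(1)$ uniformly. With \eqref{eq:Urho}, this proves honesty.

Now take $P'=P$. Then $n^{1/2}\wh\Gamma$ converges in law to $\sigma(\rho)(\mathcal Z+z)_+$, and $\Upsilon(y)=\Delta(P)+\psi(y)/\nu$. Lemma~\ref{lem:V} and the monotonicity of $P_0V_{\rho/\eta}$ in $\eta$ give $\psi(0)=0$ and
\[
\psi(y)=\Big(2y\int\kappa_0/\rho\Big)^{1/2}\{1+o(1)\}\qquad(y\downarrow0).
\]
The limit law follows from \eqref{eq:Urho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
\emph{Step 1: a least favorable direction.} Let $\mathcal H$ be the space of pairs $\xi=(\xi_0,\xi_1)$ with $\xi_a\in L^2(P_a)$ of mean zero. Give it the Hilbert norm
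\[
\|\xi\|^2=\sum_a\pi_a\E_P\big[\{\E_P(\xi_a\mid\mathcal O^a)\}^2\big].
\]
Since $G_a(\tau)>0$, this is equivalent to the usual norm. Put
\[
h_\xi(t)=P_0\{\xi_0\ind(D>t)\}-P_1\{\xi_1\ind(D>t)\},
\]
extended continuously to $t=\tau$. By Assumption~\ref{asm:reg}(i), $h_\xi$ is absolutely continuous, $h_\xi(0)=0$ and $\|h_\xi'\|_2\le K\|\xi\|$. It is Lipschitz when $\xi$ is bounded.

By \eqref{eq:chi1} and \eqref{eq:chi2}, the linear functional $\xi\mapsto\int\rho h_\xi=\sum_a(-1)^aP_a(\xi_aF_\rho)$ is represented in $\mathcal H$ by the element with components $(-1)^a\chi_a(\tau)/\pi_a$. This element has norm $\sigma(\rho)$.

The quantity $\int\{\kappa_0/(2\rho)+\rho h_\xi\}$ is convex and continuous in $\rho$. It is affine and weakly continuous in $\xi$, and the unit ball of $\mathcal H$ is weakly compact. The minimax theorem of \citet{sion} gives
\[
\max_{\|\xi\|\le1}\inf_\rho\int\Big(\frac{\kappa_0}{2\rho}+\rho h_\xi\Big)
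=\inf_\rho\Big\{\int\frac{\kappa_0}{2\rho}+\sigma(\rho)\Big\}=\nu\,\Omega^{1/2},
\]
where the last equality follows by optimizing the scale of $\rho$. The inner infimum on the left is $\int(2\kappa_0h_\xi)^{1/2}$ if $h_\xi\ge0$, and $-\infty$ otherwise. Thus some $\xi^*$ in the unit ball has
\[
h^*:=h_{\xi^*}\ge0,\qquad\int(2\kappa_0h^*)^{1/2}=\nu\,\Omega^{1/2}.
\]
Taking $h(t)=ct$ in \eqref{eq:tilt} shows that $\Omega>0$.

\emph{Step 2: bounded approximation.} Take bounded $\xi^j\in\mathcal H$ with $\xi^j\to\xi^*$, and write $h_j=h_{\xi^j}$. Then $h_j\to h^*$ uniformly and $h_j'\to(h^*)'$ in $L^2$. The negative part $h_j^-$ is Lipschitz, and
\[
\|(h_j^-)'\|_2\le\|h_j'-(h^*)'\|_2+\|(h^*)'\ind(h_j<0)\|_2\to0,
\]
because $(h^*)'=0$ almost everywhere on $\{h^*=0\}$. Add $\xi^{[h_j^-]}$ to the second component of $\xi^j$. By \eqref{eq:tilt}, the resulting directions are bounded, still converge to $\xi^*$, and have $h_\xi=h_j^+$. After rescaling, we obtain bounded directions $\xi$ with $\|\xi\|\le1$ and $h_\xi\ge0$ for which $\nu^{-1}\int(2\kappa_0h_\xi)^{1/2}$ is arbitrarily close to $\Omega^{1/2}$.

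\emph{Step 3: testing.} Fix $x>0$ and $y>x^2/\Omega$. Choose such a direction with $y^{1/2}\nu^{-1}\int(2\kappa_0h_\xi)^{1/2}>x$, and put $dP_a^n=(1+yn^{-1/2}\xi_a)\,dP_a$. Then $S_0^n-S_1^n=yn^{-1/2}h_\xi\ge0$ and $\Delta(P^n)=\Delta(P)+O(n^{-1/2})$. Also $P^n\in\cP(2M)$ for large $n$. By Theorem~\ref{thm:sqrt}(b) with $\gamma_n=0$, there are laws $Q^n\in\cQ_0(P^n)$ with
\[
\theta(Q^n)>\Delta(P)+xn^{-1/4}\qquad\text{for all large }n.
\]
They have $e_1=0$, so they are monotone. By honesty, the event $\{\widetilde U_n\ge\theta(Q^n)\}$ has probability at least $1-\alpha-o(1)$ under $P^n$.

We may suppose that the censoring times are observed even after death, since this only adds information. The likelihood ratio of one observation is then $1+yn^{-1/2}\E_P(\xi_A\mid\mathcal O^A)$. Under $P$, the log likelihood ratio of the sample converges in law to a normal distribution with variance $y^2\|\xi\|^2\le y^2$ and mean equal to minus half that variance. By contiguity and the Neyman--Pearson lemma, the same event has probability at least $\Pr(\mathcal Z\le z-y)-o(1)$ under $P$. Letting $y\downarrow x^2/\Omega$ gives
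\[
\liminf_{n\to\infty}\Pr\nolimits_P\big[n^{1/4}\{\widetilde U_n-\Delta(P)\}>x\big]\ge\Pr(\mathcal Z\le z-x^2/\Omega)=\Pr\big[\{\Omega(\mathcal Z+z)_+\}^{1/2}>x\big].\qedhere
\]
\end{proof}

\end{document}
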